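\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lammax}{\lambda_{\max}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sset}{\mathsf{S}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A One-Mixture Proof of the Spectral Minimax\\
Identity for Direct Fidelity Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case variance of an unbiased single-copy fidelity estimator has an exact spectral formula, but the proof given by Cha and Lee rests on Sion's minimax theorem. We prove the formula at full strength by a direct computation. Specifically, we take a state of largest variance, mix in a small amount of a top eigenstate, and apply the bias--variance decomposition to the mixture. One inequality then replaces the minimax theorem, and no separation or duality theorem is needed. The computation also shows that the optimal scalar shift is unique and equals the fidelity of every worst-case state. The exact semidefinite program for the optimal design follows.
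\end{abstract}

\section{Introduction}
Checking that a device prepares an intended pure state is a basic task in quantum experiments. Direct fidelity estimation does this without reconstructing the state \cite{flammia2011direct}, and classical shadows place it within a general scheme of randomized measurements and linear post-processing \cite{huang2020predicting}. With an overcomplete measurement family, both the sampling law and the post-processing can be tuned to the target. Operator-aware shadow importance sampling tunes them through an upper bound on the variance \cite{cha2026operator}, while Caprotti, Morris, and Daki\'c minimize the exact worst-case variance for a fixed measurement \cite{caprotti2026post}.

Cha and Lee \cite{cha2026spectral} recently expressed the exact joint design problem as a semidefinite program (SDP). Their main theorem states that an unbiased estimator $X$ with target projector $O$ and second-moment operator $\M$ satisfies
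\begin{equation}
\sup_\rho\Var_\rho(X)=\min_{t\in\R}\bigl\{\lammax(\M-2tO)+t^2\bigr\}.
\label{eq:intro}
\end{equation}
They write the variance as a minimum over $t\in[0,1]$, exchange the two optimizations by Sion's theorem \cite{sion1958general}, and then treat $t<0$ and $t>1$ by operator inequalities. The substance of the proof is the exchange, which is imported as a general theorem.

Identities of this type have a longer history. Applied to the output distributions of $X$, Walley's variance envelope theorem \cite{walley1991statistical} contains Eq.~\eqref{eq:intro}, and its recent treatments also rely on a minimax theorem \cite{li2023calculation,li2024upper}. The closest matrix result is due to Audenaert \cite[Thm.~9]{audenaert2010variance}, who uses Kakutani's minimax theorem and a lemma locating the optimal center. His proof of the scalar case \cite[Thm.~3]{audenaert2010variance} avoids minimax theorems. It starts from the optimal center and uses a separating hyperplane to produce a distribution with that mean. Lim and McCann \cite{lim2020geometrical} characterize variance-maximizing measures on compact Euclidean sets by convex duality.

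We start from a worst-case state instead. Its fidelity is the only possible optimal center, so nothing remains to be constructed, and a single mixture verifies that this center works. Perturbing an optimizer by a small mixture is a classical device, for which we claim no novelty. We borrow it from the standard proof that channel capacity equals information radius \cite{kemperman1974shannon}, \cite[Ch.~4]{polyanskiy2016lecture}, and it is also the step of the Frank--Wolfe method \cite{frank1956algorithm}. Our contribution is the resulting proof of Eq.~\eqref{eq:intro}.

The argument is arranged in three steps. First, we write the mean squared deviation of the estimator in two ways. Second, we evaluate both expressions on one mixture, which proves the spectral identity \cite[Thm.~2]{cha2026spectral} and identifies its optimizers. Finally, we deduce the exact SDP \cite[Thm.~3]{cha2026spectral}. None of the cited results is used in the proofs.

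\section{Measurement model and second moments}
We keep the model and notation of \cite{cha2026spectral}. Let $\Hs$ be a Hilbert space of finite dimension $d$, such as the space of $n$ qubits, and let $\Sset(\Hs)$ be its set of density operators. The target is $O=|\psi\rangle\langle\psi|$ for a unit vector $|\psi\rangle$, and the fidelity of a state is $F(\rho)=\tr(\rho O)\in[0,1]$. Each setting $u$ in a finite set $\U$ has a finite outcome set $B_u$ and effects $P_{u,b}\succeq0$ with $\sum_{b\in B_u}P_{u,b}=I$.

Let $q$ be a probability distribution on $\U$ and let $\alpha_{u,b}$ be real coefficients. The pair $(q,\alpha)$ is \emph{admissible} if $\alpha_{u,b}=0$ whenever $q(u)=0$ and
\begin{equation}
\sum_{u,b}\alpha_{u,b}P_{u,b}=O.
\label{eq:unbiased}
\end{equation}
The associated estimator draws $u\sim q$, measures one copy of $\rho$ in that setting, and on outcome $b$ reports $X=\alpha_{u,b}/q(u)$. With the convention $0/0=0$, its second-moment operator is
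\begin{equation}
\M_{q,\alpha}=\sum_{u,b}\frac{\alpha_{u,b}^2}{q(u)}P_{u,b}.
\label{eq:M}
\end{equation}

For $t\in\R$, let $\Phi(\rho,t)=\E_\rho[(X-t)^2]$. The following two expansions are all that we need from the model.

\begin{observation}
\label{obs:two}
For every admissible pair, every state $\rho$, and every $t\in\R$,
\begin{align}
\Phi(\rho,t)&=\tr\bigl(\rho(\M_{q,\alpha}-2tO)\bigr)+t^2,
\label{eq:affine}\\
\Phi(\rho,t)&=\Var_\rho(X)+(F(\rho)-t)^2.
\label{eq:biasvar}
\end{align}
\end{observation}

\begin{proof}
The pair $(u,b)$ occurs with probability $q(u)\tr(\rho P_{u,b})$. Hence Eqs.~\eqref{eq:unbiased} and \eqref{eq:M} give $\E_\rho[X]=\tr(\rho O)$ and $\E_\rho[X^2]=\tr(\rho\M_{q,\alpha})$. Both right-hand sides therefore equal $\E_\rho[X^2]-2t\E_\rho[X]+t^2$.
\end{proof}

\section{From a worst-case state to the spectral identity}
Denote the worst-case variance of an admissible pair by
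\[
\Gamma(q,\alpha;O)=\sup_{\rho\in\Sset(\Hs)}\Var_\rho(X),
\]
and let $\Gamma^\star(O)$ be its infimum over admissible pairs.

\begin{theorem}[Spectral minimax identity \cite{cha2026spectral}]
\label{thm:spectral}
Every admissible pair $(q,\alpha)$ satisfies
\begin{equation}
\Gamma(q,\alpha;O)=\min_{t\in\R}\bigl\{\lammax(\M_{q,\alpha}-2tO)+t^2\bigr\}.
\label{eq:spectral}
\end{equation}
Hence, with the infimum taken over admissible pairs,
\begin{equation}
\Gamma^\star(O)=\inf_{(q,\alpha)}\min_{t\in\R}
\bigl\{\lammax(\M_{q,\alpha}-2tO)+t^2\bigr\}.
\label{eq:design}
\end{equation}
\end{theorem}

\begin{proof}
Write $\Gamma=\Gamma(q,\alpha;O)$ and let $h(t)$ be the expression in braces. By Eq.~\eqref{eq:affine}, $\Phi(\rho,t)$ is affine in $\rho$, and its maximum over states is $h(t)$, attained at a top eigenstate of $\M_{q,\alpha}-2tO$.

The variance is continuous on the compact set $\Sset(\Hs)$, so some state $\rho_\star$ has variance $\Gamma$. Set $t_\star=F(\rho_\star)$. By Eq.~\eqref{eq:biasvar}, every $t\in\R$ satisfies
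\begin{equation}
h(t)\ge\Phi(\rho_\star,t)=\Gamma+(t_\star-t)^2\ge\Gamma.
\label{eq:lower}
\end{equation}

Now take a state $\sigma$ with $\Phi(\sigma,t_\star)=h(t_\star)$, and let $0<p\le1$. The state $\rho_p=(1-p)\rho_\star+p\sigma$ has variance at most $\Gamma$, and $|F(\rho_p)-t_\star|=p\,|F(\sigma)-F(\rho_\star)|\le p$. Affinity and Eq.~\eqref{eq:biasvar} thus give
\begin{equation}
(1-p)\Gamma+p\,h(t_\star)=\Phi(\rho_p,t_\star)\le\Gamma+p^2.
\label{eq:mixture}
\end{equation}
This says that $h(t_\star)\le\Gamma+p$. Letting $p\to0$ and using Eq.~\eqref{eq:lower}, we obtain $\min_t h(t)=h(t_\star)=\Gamma$. This is Eq.~\eqref{eq:spectral}, and its infimum over $(q,\alpha)$ is Eq.~\eqref{eq:design}.
\end{proof}

Equation~\eqref{eq:mixture} takes the place of Sion's theorem, and it explains why the identity holds. Suppose that some state had mean squared deviation larger than $\Gamma$ about $t_\star$. Mixing it into $\rho_\star$ with weight $p$ would raise that deviation by a positive multiple of $p$, whereas recentering at the new mean would remove at most $p^2$. For small $p$, the mixture would have larger variance than the worst-case state.

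The proof of the main theorem is complete. Since it names the optimal shift, it also describes all optimizers. The next statement is the counterpart for estimators of the enclosing-ball characterization in \cite{lim2020geometrical}.

\begin{corollary}[Optimal shift and worst-case states]
\label{cor:optimizers}
The minimizer $t_\star$ in Eq.~\eqref{eq:spectral} is unique and lies in $[0,1]$. A state has the worst-case variance if and only if it has fidelity $t_\star$ and is supported on the top eigenspace of $\M_{q,\alpha}-2t_\star O$.
\end{corollary}

\begin{proof}
Uniqueness follows from Eq.~\eqref{eq:lower}, and $t_\star\in[0,1]$ because it is a fidelity. Put $A=\M_{q,\alpha}-2t_\star O$. Since $\Gamma=\lammax(A)+t_\star^2$, Observation~\ref{obs:two} yields
\[
\Gamma-\Var_\rho(X)=\bigl[\lammax(A)-\tr(\rho A)\bigr]+(F(\rho)-t_\star)^2.
\]
Both terms are nonnegative, and they vanish together exactly under the stated conditions.
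\end{proof}

The one-qubit instance in \cite[Ex.~1]{cha2026spectral} shows the advantage of choosing the state before the shift.

\begin{example}
Let $O=|0\rangle\langle0|$ and measure only in the computational basis. Then $\M_{q,\alpha}=O$ and $h(t)=\max\{(1-t)^2,t^2\}$, so $t_\star=1/2$ and $\Gamma=1/4$. The function $h$ is not differentiable at $t_\star$, and the top eigenstates $|0\rangle$ and $|1\rangle$ of $\M_{q,\alpha}-2t_\star O=0$ both have variance zero.
\end{example}

A proof that begins by minimizing $h$ must handle such corners and find, within a degenerate eigenspace, a state of the correct fidelity. In Eq.~\eqref{eq:mixture}, any top eigenstate will do.

\begin{remark}[Scope of the argument]
The projector property entered the proof of Theorem~\ref{thm:spectral} only through $|F(\sigma)-F(\rho_\star)|\le1$. Replacing $p^2$ by $p^2(F(\sigma)-t_\star)^2$ in Eq.~\eqref{eq:mixture} proves the theorem for every Hermitian $O$. If the state is known to lie in a nonempty compact convex set $K\subseteq\Sset(\Hs)$, the same proof gives $\max_{\rho\in K}\Var_\rho(X)=\min_t\max_{\rho\in K}\Phi(\rho,t)$.
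\end{remark}

\section{Exact SDP for the optimal design}
For completeness, we pass from Eq.~\eqref{eq:design} to the SDP. This step is the standard perspective lift, as in \cite{cha2026spectral}.

\begin{theorem}[Design SDP \cite{cha2026spectral}]
\label{thm:sdp}
The following program has optimal value $\Gamma^\star(O)$:
\begin{equation}
\begin{aligned}
\min_{\alpha,q,y,t,\gamma,s}\quad&\gamma+s\\
\mathrm{s.t.}\quad&\sum_{u,b}\alpha_{u,b}P_{u,b}=O,\\
&q\ge0,\qquad\sum_u q(u)=1,\\
&\begin{bmatrix}y_{u,b}&\alpha_{u,b}\\ \alpha_{u,b}&q(u)\end{bmatrix}\succeq0
\quad\text{for all }u,b,\\
&\sum_{u,b}y_{u,b}P_{u,b}-2tO\preceq\gamma I,\\
&\begin{bmatrix}s&t\\ t&1\end{bmatrix}\succeq0.
\end{aligned}
\label{eq:sdp}
\end{equation}
\end{theorem}

\begin{proof}
A real symmetric $2\times2$ matrix is positive semidefinite exactly when its diagonal entries and determinant are nonnegative. Thus the first three constraint lines say precisely that $(q,\alpha)$ is admissible and $y_{u,b}\ge\alpha_{u,b}^2/q(u)$, and the last says that $s\ge t^2$.

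Fix an admissible pair and $t\in\R$. Since $P_{u,b}\succeq0$, lowering each $y_{u,b}$ to $\alpha_{u,b}^2/q(u)$ preserves feasibility and the objective. The fourth line then reads $\gamma\ge\lammax(\M_{q,\alpha}-2tO)$. Hence the least value of $\gamma+s$ for this $(q,\alpha,t)$ is $\lammax(\M_{q,\alpha}-2tO)+t^2$, and Eq.~\eqref{eq:design} finishes the proof.
\end{proof}

\begin{remark}[Attainment]
If there is no admissible pair, both values in Theorem~\ref{thm:sdp} are $+\infty$. Otherwise the minimum is attained. To see this, discard any zero effects and consider the closed set of feasible points with $\gamma+s\le C$, where $C$ is large enough to make it nonempty. On this set,
\[
0\preceq\sum_{u,b}y_{u,b}P_{u,b}\preceq(\gamma+2|t|)I,
\]
so $\gamma\ge-2|t|$ and $t^2-2|t|\le s+\gamma\le C$. This bounds $t$, and then $\gamma$ and $s$. The remaining variables are bounded because $y_{u,b}\tr(P_{u,b})\le d(\gamma+2|t|)$, $\alpha_{u,b}^2\le y_{u,b}$, and $0\le q(u)\le1$. The set is therefore compact.
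\end{remark}

\section{Conclusion}
The spectral minimax identity comes from a difference of orders. Under mixing, the mean squared deviation about a fixed center changes linearly in the mixing weight, while the squared displacement of the mean is quadratic. At a worst-case state, this comparison gives Eq.~\eqref{eq:mixture} and hence the identity. The only other ingredients are the existence of that state and the variational description of the largest eigenvalue.

The estimator and the SDP are those of \cite{cha2026spectral}, so the offline cost for local Pauli measurements is still exponential in the number of qubits. Whether the description of worst-case states in Corollary~\ref{cor:optimizers} can reduce that cost for structured targets is a question for future work.

\end{document}
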